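# A SHORT PROOF OF LOCAL CONVERGENCE OF INEXACT RESTORATION FOR RUNGE–KUTTA DISCRETIZED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Kaya's local convergence theorem for the inexact restoration (IR) method applied to Runge–Kutta discretizations of unconstrained optimal control problems. The data are assumed to have Lipschitz first derivatives near a continuous-time solution, the Runge–Kutta weights to be nonzero, and the step size to be small and fixed. It is shown that iterates which satisfy the IR conditions, start near that solution with a small enough residual, and have their restored points near it converge to a critical point of the discretized problem. When both inexactness parameters are zero, the convergence is r-quadratic and in fact q-quadratic. The proof adds up the residuals along the iteration and bounds the total by one scalar inequality. It needs no merit function, implicit function theorem, or general convergence theory for IR.

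**Key words.** optimal control, inexact restoration, Runge–Kutta discretization, local convergence, quadratic convergence

**AMS subject classifications.** 49M05, 49M25, 65K10, 65L06

## 1. Introduction

A Runge–Kutta scheme turns an optimal control problem into a finite-dimensional problem with equality constraints. Justifying a computation based on it involves two questions:

(i) whether discrete solutions approach a continuous-time solution as the mesh is refined, and

(ii) whether the optimization method converges on a given mesh.

Hager [5] treats question (i). We are concerned with question (ii) for the inexact restoration (IR) method.

IR methods, which go back to Martínez and Pilotta [9], alternate between reducing infeasibility and improving optimality along the linearized constraints. Birgin and Martínez [2] gave conditions on these two phases that ensure local convergence. Kaya and Martínez [8] applied that theory to Euler discretization, and Banihashemi and Kaya [1] extended the application to box-constrained problems. Izmailov, Kurennoy, and Solodov [6] analyzed IR as perturbed sequential quadratic programming, under regularity and second-order assumptions that are not made here.

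For general Runge–Kutta schemes, local convergence is Theorem 2 of Kaya [7], the main result of that paper. Its proof solves the stage equations by the implicit function theorem and estimates the grid states and stage states separately. This verifies the hypotheses of two theorems of [2], and the convergence argument itself is left to those theorems.

In this paper we give the whole argument, in three short steps.

1. One recursion bounds the change in all states by the change in the constraint residual (Lemma 1).
2. Taylor's formula gives the effect of one IR iteration on the residuals (Lemma 2).
3. Adding these estimates shows that the sums $S_n=e_0+\dots+e_n$ of the residuals obey
$$S_{n+1}\le A\,(e_0+S_n^2)$$
for a constant $A$. Hence $S_n\le 2Ae_0$ when $e_0$ is small (Theorem 1).

The last bound does three jobs at once. It keeps the states, controls, and costates in the region where the estimates hold, it makes the iterates a Cauchy sequence, and it forces the limit to be critical. The hypotheses are no stronger than those of [7]: locally Lipschitz first derivatives, nonzero weights, a small step size, the IR conditions, and iterates localized near the solution. As in [7], the constants may depend on the mesh.

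Several ingredients are borrowed. The IR conditions, and one-step estimates like those of Lemma 2, are due to Birgin and Martínez [2]. As we recall it, their proof goes on to construct a weighted combination of the residuals that contracts at each iteration; the summation replaces that construction. Lemma 1 is a discrete Gronwall argument, as in [7, 8], shortened by the familiar device of regarding the next grid value as an extra stage. Closing an estimate of the form $S\le A(e_0+S^2)$ is the standard small-data bootstrap for nonlinear differential equations [10]. Deducing a q-rate from residual bounds is standard in work on nonisolated solutions, for example [4]. No result of these works is used in the proofs.

Section 2 states the problem and the smoothness assumption, and section 3 describes the discretization. Section 4 defines the IR iteration and proves the theorem. Section 5 gives two examples that explain how the theorem is formulated.

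## 2. Optimal control problem

Consider

$$
\text{(P)}\qquad \text{minimize }\ \Phi(x(t_f))+\int_{t_0}^{t_f}f_0(x(t),u(t))\,dt\quad\text{subject to }\ \dot x=f(x,u),\quad x(t_0)=\xi,
$$

where the state $x(t)$ and the control $u(t)$ are finite-dimensional vectors. The Hamiltonian is
$$H(x,u,\lambda)=f_0(x,u)+\lambda^Tf(x,u).$$
We write $\nabla H=(H_x,H_u)$ for its gradient in $(x,u)$, $f'$ for the Jacobian of $f$, and $|\cdot|$ for the Euclidean norm.

Let $(x^*,u^*)$ be a local solution of (P), continuous in $t$. For $\rho>0$ put
$$\Omega_t=\{(x,u):|x-x^*(t)|<\rho,\ |u-u^*(t)|<\rho\}.$$

**(B1)** There are $\rho,L>0$ such that $f$, $f'$, and $\nabla f_0$ are $L$-Lipschitz on every $\Omega_t$, and $\nabla\Phi$ is $L$-Lipschitz on $\{x:|x-x^*(t_f)|<\rho\}$.

By compactness of $[t_0,t_f]$, this follows from assumption (A2) of [7].

## 3. Runge–Kutta discretization

Let $h=(t_f-t_0)/N$ and $t_k=t_0+kh$, and take an $s$-stage scheme with coefficients $a_{ij}$ and weights $b_j$. The unknowns are collected in $w=(x,u,\lambda)$. Here $x$ consists of the grid states $x_0,\dots,x_N$ and the stage states $x_{ki}$, where $0\le k<N$ and $1\le i\le s$. The costate $\lambda$ is indexed in the same way, and $u$ consists of the stage controls $u_{ki}$.

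We assume the following, which is weaker than (A5) of [7].

**(B2)** $b_i\ne0$ for $i=1,\dots,s$.

Set $\tilde a_{ij}=b_j-b_ja_{ji}/b_i$ for $i,j\le s$. To treat grid values and stage values together, let
$$x_{k,s+1}:=x_{k+1},\qquad \lambda_{k,s+1}:=\lambda_{k+1},\qquad a_{s+1,j}:=\tilde a_{s+1,j}:=b_j .$$
With $a:=\max_{i\le s+1}\sum_{j=1}^s|a_{ij}|$, the only restriction on the step size is

**(B3)** $haL\le 1/2$.

The *feasibility residual* $\ell(w)$, which does not depend on $\lambda$, has the blocks

$$
\xi-x_0,\qquad x_k-x_{ki}+h\sum_{j=1}^sa_{ij}f(x_{kj},u_{kj})\quad(0\le k<N,\ 1\le i\le s+1). \tag{1}
$$

The discretized problem, called (DP1) in [7], is to minimize
$$\Phi(x_N)+h\sum_{k=0}^{N-1}\sum_{i=1}^s b_if_0(x_{ki},u_{ki})$$
subject to $\ell=0$. The *optimality residual* $G(w)$ has the blocks

$$
\begin{aligned}
&\lambda_k-\lambda_{ki}-h\sum_{j=1}^s\tilde a_{ij}H_x(x_{kj},u_{kj},\lambda_{kj}) &&(0\le k<N,\ 1\le i\le s+1),\\
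&H_u(x_{ki},u_{ki},\lambda_{ki}) &&(0\le k<N,\ 1\le i\le s),\\
&\lambda_N-\nabla\Phi(x_N).
\end{aligned}\tag{2}
$$

The equations $\ell(w)=0$, $G(w)=0$ are the first-order conditions of the discretized problem [3, 5, 7]. We call their solutions *critical points*. These are the critical quintets of [7].

The neighborhood of the continuous-time solution in which we work is
$$\mathcal U=\{w:\ (x_{ki},u_{ki})\in\Omega_{t_k}\ \ (k<N,\ i\le s),\quad |x_k-x^*(t_k)|<\rho\ \ (k\le N)\}.$$
It is open and convex, and it places no restriction on $\lambda$.

## 4. IR for the discretized problem

Fix arbitrary norms $\|\cdot\|$ on the spaces containing $w$, $\ell(w)$, and $G(w)$, and define
$$p(w)=\|\ell(w)\|,\qquad q(w)=\|G(w)\|,\qquad e(w)=p(w)+q(w).$$
Thus $w$ is critical exactly when $e(w)=0$.

An IR iteration starts at $w=(x,u,\lambda)$. Its feasibility phase changes only the states and gives a *restored point* $\hat w=(y,u,\lambda)$. Its optimality phase gives $w^+=(z,v,\mu)$.

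The residual $\tilde G$ of the optimality phase is obtained from $G(w^+)$ by replacing every $\nabla H(z_{ki},v_{ki},\mu_{ki})$ with

$$
\nabla H(z_{ki},v_{ki},\lambda_{ki})+f'(y_{ki},u_{ki})^T(\mu_{ki}-\lambda_{ki}). \tag{3}
$$

This is the residual of equations (38)–(40) of [7], including the terminal condition.

Fix $\theta,\eta\in[0,1)$, $K_2\ge0$, and $K_3>0$, and let $g=\max\{q(w),q(\hat w)\}$. The *IR conditions* are

$$\|\ell(\hat w)\|\le\theta\,\|\ell(w)\|, \tag{4}$$
$$\|\ell'(\hat w)(w^+-\hat w)\|\le K_2\,g^2, \tag{5}$$
$$\|\tilde G\|\le\eta\, g, \tag{6}$$
$$\|w^+-\hat w\|\le K_3\,g. \tag{7}$$

They follow from conditions (41) and (43)–(45) of [7]. Because $g$ is a maximum, it does not matter whether the optimality residual on the right is measured at the current point or at the restored point.

An *IR sequence* is a sequence $w^0,w^1,\dots$ in which each $w^{\nu+1}$ is obtained from $w^\nu$ by an iteration satisfying (4)–(7), with restored point $\hat w^\nu\in\mathcal U$. The requirement $\hat w^\nu\in\mathcal U$ is the closeness to the continuous-time solution assumed in [7]. Example 1 shows that it cannot be omitted.

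In the first lemma, $\|\cdot\|_\infty$ denotes the largest Euclidean norm of a block.

**Lemma 1.** *Suppose (B1) and (B3) hold. If $w=(x,u,\lambda)$ and $\hat w=(y,u,\lambda)$ lie in $\mathcal U$, then*
$$\|y-x\|_\infty\le (N+1)\exp\big(2aL(t_f-t_0)\big)\,\|\ell(\hat w)-\ell(w)\|_\infty .$$

*Proof.* Let $r=\|\ell(\hat w)-\ell(w)\|_\infty$ and
$$d_{-1}=|y_0-x_0|,\qquad d_k=\max_{1\le i\le s+1}|y_{ki}-x_{ki}|\quad(0\le k<N).$$
Then $d_{-1}\le r$ and $|y_k-x_k|\le d_{k-1}$. Subtracting the blocks (1) at the two points gives
$$d_k\le d_{k-1}+haL\,d_k+r .$$
By (B3), $(1-haL)^{-1}\le\exp(2haL)$, so $d_k\le\exp(2haL)(d_{k-1}+r)$. By induction, $d_k\le(k+2)\exp(2(k+1)haL)\,r$. ∎

*Remark 1.* The corresponding estimate in [7] passes through Lemma 1 of that paper, whose proof assumes that the stage equations hold exactly. IR iterates need not satisfy them. The recursion above allows arbitrary stage residuals.

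For $R>0$ let $W_R=\{w\in\mathcal U:\|\lambda\|_\infty<R\}$. This set is bounded and convex. By (B1), the maps $\ell$, $\ell'$, and $G$ are Lipschitz on it, since they are built from bounded Lipschitz functions by sums and products.

**Lemma 2.** *Suppose (B1)–(B3) hold, and let $R>0$. There is $C\ge1$ such that every iteration satisfying (4)–(7) with $w,\hat w\in W_R$ obeys*
$$\|w^+-w\|\le C\,e(w). \tag{8}$$
*If also $w^+\in W_R$, then*
$$p(w^+)\le\theta\,p(w)+C\,e(w)^2, \tag{9}$$
$$q(w^+)\le\eta\,\big(q(w)+C\,p(w)\big)+C\,e(w)^2. \tag{10}$$

*Proof.* Write $p,q,e$ for the values at $w$. The constants in $O(\cdot)$ depend only on the problem, the discretization, the norms, $R$, $K_2$, and $K_3$.

Lemma 1 and (4) give $\|\hat w-w\|=O(p)$. Since $G$ is Lipschitz,
$$g\le q+O(p)=O(e).$$
So $\|w^+-\hat w\|=O(e)$ by (7), and (8) follows.

Now let $w^+\in W_R$. Since $\ell'$ is Lipschitz,
$$\ell(w^+)=\ell(\hat w)+\ell'(\hat w)(w^+-\hat w)+O(e^2),$$
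and (4) and (5) give (9). Finally, $\nabla H(z_{ki},v_{ki},\mu_{ki})$ differs from (3) by
$$\big[f'(z_{ki},v_{ki})-f'(y_{ki},u_{ki})\big]^T(\mu_{ki}-\lambda_{ki})=O(e^2).$$
Hence $G(w^+)=\tilde G+O(e^2)$, and (6) gives (10). ∎

**Theorem 1.** *Suppose (B1)–(B3) hold, and let $\mathcal K\subset\mathcal U$ be compact. There are $\varepsilon,c>0$ such that every IR sequence with $w^0\in\mathcal K$ and $e(w^0)\le\varepsilon$ converges to a critical point $w^\infty\in\mathcal U$, and*
$$\|w^\infty-w^0\|\le c\,e(w^0).$$
*If $\theta=\eta=0$, the convergence is r-quadratic and q-quadratic: for all $\nu\ge0$,*
$$\|w^\nu-w^\infty\|\le 2^{-2^\nu},\qquad \|w^{\nu+1}-w^\infty\|\le c\,\|w^\nu-w^\infty\|^2 .$$

*Proof.* Choose $\delta,R>0$ so that $W:=W_R$ contains every point at distance at most $\delta$ from $\mathcal K$. Take $C$ from Lemma 2 and set
$$A=\frac{3C^2}{(1-\theta)(1-\eta)},\qquad \varepsilon=\min\Big\{\frac1{4A^2},\ \frac{\delta}{2AC}\Big\}.$$
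Let $p_\nu,q_\nu,e_\nu$ be the residuals at $w^\nu$, and let $S_n=e_0+\dots+e_n$. We show by induction that

$$w^0,\dots,w^n\in W\qquad\text{and}\qquad S_n\le2Ae_0. \tag{11}$$

This is clear for $n=0$. Suppose it holds for $n$. For $\nu\le n$, the point $\hat w^\nu$ lies in $\mathcal U$ and has the same costate as $w^\nu$, so it lies in $W$. By (8),
$$\|w^{n+1}-w^0\|\le CS_n\le2ACe_0\le\delta ,$$
and therefore $w^{n+1}\in W$.

Put $P=p_0+\dots+p_{n+1}$ and $Q=q_0+\dots+q_{n+1}$. Add (9) and (10), each over $\nu=0,\dots,n$, and use $\sum_{\nu\le n}e_\nu^2\le S_n^2$. This gives
$$(1-\theta)P\le C(e_0+S_n^2),\qquad (1-\eta)Q\le C(e_0+S_n^2)+CP .$$
Consequently,
$$S_{n+1}=P+Q\le A(e_0+S_n^2)\le Ae_0\,(1+4A^2e_0)\le2Ae_0,$$
which proves (11).

By (8) and (11), $\sum_\nu\|w^{\nu+1}-w^\nu\|\le2ACe_0\le\delta$. So $w^\nu$ converges to a point $w^\infty\in W$ with $\|w^\infty-w^0\|\le2ACe_0$. Since $\sum_\nu e_\nu<\infty$ and $e$ is continuous on $W$, we have $e(w^\infty)=0$.

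Now let $\theta=\eta=0$. Then (9) and (10) give $e_{\nu+1}\le2Ce_\nu^2$. Since $2Ce_0\le1/2$, it follows that $2Ce_\nu\le2^{-2^\nu}$ and $e_{\nu+1}\le e_\nu/2$. By (8),
$$\|w^\nu-w^\infty\|\le C\sum_{i\ge\nu}e_i\le2Ce_\nu\le2^{-2^\nu}.$$
If $\Lambda$ is a Lipschitz constant of $e$ on $W$, then $e_\nu\le\Lambda\|w^\nu-w^\infty\|$, so
$$\|w^{\nu+1}-w^\infty\|\le2Ce_{\nu+1}\le4C^2e_\nu^2\le4C^2\Lambda^2\|w^\nu-w^\infty\|^2 .$$
Take $c=\max\{2AC,\,4C^2\Lambda^2\}$. ∎

Theorem 1 does not presuppose that a critical point exists. Applying it near a given one yields Theorem 2 of [7].

**Corollary 1.** *Suppose (B1)–(B3) hold, and let $\bar w\in\mathcal U$ be a critical point. Every IR sequence that starts close enough to $\bar w$ converges to a critical point $w^\infty$, with $\|w^\infty-\bar w\|=O(\|w^0-\bar w\|)$. If $\bar w$ is an isolated critical point, then $w^\infty=\bar w$ for all such sequences starting close enough. If $\theta=\eta=0$, the convergence is r-quadratic and q-quadratic.*

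*Proof.* Apply Theorem 1 with $\mathcal K$ a closed ball in $\mathcal U$ centered at $\bar w$. On this ball $e(w^0)=O(\|w^0-\bar w\|)$. Hence $e(w^0)\le\varepsilon$ for $w^0$ near $\bar w$, and
$$\|w^\infty-\bar w\|\le\|w^0-\bar w\|+c\,e(w^0)=O(\|w^0-\bar w\|).$$
If $\bar w$ is isolated and $w^0$ is close enough to it, this forces $w^\infty=\bar w$. ∎

*Remark 2.* The same proof gives a linear rate for general $\theta$ and $\eta$. Let $\max\{\theta,\eta\}<\tau<1$. The quantities $\tau^{-\nu}p_\nu$ and $\tau^{-\nu}q_\nu$ satisfy (8)–(10) with $\theta/\tau$, $\eta/\tau$, $C/\tau$ in place of $\theta$, $\eta$, $C$. For a correspondingly smaller $\varepsilon$, the induction gives $\sum_\nu\tau^{-\nu}e_\nu<\infty$, and so $\|w^\nu-w^\infty\|=O(\tau^\nu)$.

## 5. Examples

Both examples have scalar state and control, $\xi=0$, $\Phi=0$, and $(x^*,u^*)=(0,0)$. Both use the implicit Euler scheme, $s=1$ and $a_{11}=b_1=1$. They satisfy assumptions (A2) and (A5) of [7].

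*Example 1 (the restored points must be localized).* Let $f=x^2+u$ and $f_0=u^2/2$. The point $w=0$ is critical. So is the point with $x_{N-1,1}=x_N=1/h$ and all other entries zero. The sequence that alternates between them, with $\hat w^\nu=w^{\nu+1}$, satisfies (4)–(7) because every term in those conditions vanishes. It starts at the solution and does not converge, however small $h$ is. Thus the IR conditions alone do not exclude distant roots of the stage equations.

*Example 2 (the limit cannot always be prescribed).* Let $f=u$ and $f_0=0$. Every feasible $(x,u)$ with $\lambda=0$ is critical, and the constant sequence at any such point of $\mathcal U$ is an IR sequence. These points accumulate at $0$. Under the hypotheses of [7, Theorem 2], therefore, the limit is in general a nearby critical point, as stated in Corollary 1.

## 6. Conclusion

On a fixed, sufficiently fine mesh, local convergence of IR for Runge–Kutta discretizations follows from one recursion for the states, two second-order remainder estimates, and a bound on the sum of the residuals. The argument requires only Lipschitz first derivatives, nonzero weights, the IR conditions, and localized restored points. When $\theta=\eta=0$, it also improves the r-quadratic rate of [7] to a q-quadratic one, whether or not the limit is isolated. We have not addressed mesh independence of the convergence neighborhood.

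## References

[1] N. Banihashemi and C. Y. Kaya, *Inexact restoration for Euler discretization of box-constrained optimal control problems*, J. Optim. Theory Appl., 156 (2013), pp. 726–760.

[2] E. G. Birgin and J. M. Martínez, *Local convergence of an inexact-restoration method and numerical experiments*, J. Optim. Theory Appl., 127 (2005), pp. 229–247.

[3] J. F. Bonnans and J. Laurent-Varin, *Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control*, Numer. Math., 103 (2006), pp. 1–10.

[4] A. Fischer, *Local behavior of an iterative framework for generalized equations with nonisolated solutions*, Math. Program., 94 (2002), pp. 91–124.

[5] W. W. Hager, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math., 87 (2000), pp. 247–282.

[6] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *Some composite-step constrained optimization methods interpreted via the perturbed sequential quadratic programming framework*, Optim. Methods Softw., 30 (2015), pp. 461–477.

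[7] C. Y. Kaya, *Inexact restoration for Runge–Kutta discretization of optimal control problems*, SIAM J. Numer. Anal., 48 (2010), pp. 1492–1517.

[8] C. Y. Kaya and J. M. Martínez, *Euler discretization and inexact restoration for optimal control*, J. Optim. Theory Appl., 134 (2007), pp. 191–206.

[9] J. M. Martínez and E. A. Pilotta, *Inexact-restoration algorithm for constrained optimization*, J. Optim. Theory Appl., 104 (2000), pp. 135–163.

[10] T. Tao, *Nonlinear Dispersive Equations: Local and Global Analysis*, CBMS Reg. Conf. Ser. Math. 106, AMS, Providence, RI, 2006.
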